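\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\bSigma{{\boldsymbol\Sigma}}
\def\bA{{\boldsymbol A}} \def\bB{{\boldsymbol B}} \def\bE{{\boldsymbol E}}
\def\bG{{\boldsymbol G}} \def\bI{{\boldsymbol I}} \def\bL{{\boldsymbol L}}
\def\bP{{\boldsymbol P}} \def\bQ{{\boldsymbol Q}} \def\bS{{\boldsymbol S}}
\def\bT{{\boldsymbol T}} \def\bU{{\boldsymbol U}} \def\bV{{\boldsymbol V}}
\def\bX{{\boldsymbol X}} \def\bY{{\boldsymbol Y}}
\def\Sbar{{\bar\bS}} \def\Phat{{\hat\bP}} \def\one{{\bf 1}}
\def\tr{{\rm tr}} \def\diag{{\rm diag}} \def\Rr{{\rm Rr}} \def\ibias{{\rm ibias}}
\def\lest{\leq_{\rm st}}

\begin{document}

\title{Intrinsic Stochastic Dominance of the Sample Mean over the Sample Fr\'echet Mean of Complex Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
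\maketitle

\begin{abstract}
We compare the sample mean and the sample Fr\'echet mean of $N\geq2$ independent $p\times p$ complex Wishart covariance estimators, each with $K\geq p$ degrees of freedom. For all such $p,K,N$ and every radius, the sample mean is strictly more likely to lie within that Riemannian distance of the true covariance matrix. In fact one coupling makes its error no larger in all affine-invariant distances generated by unitarily invariant norms. The excess Riemannian risk of the Fr\'echet mean is $p^3/K^2$ up to absolute constants. The probability that the Fr\'echet mean is the closer estimate on a given sample is always below $1/2$. It tends to $0$ if $Np^3/K\to\infty$ and to $1/2$ if $Np^3/K\to0$.
\end{abstract}

\section{Introduction}
This paper is about how to combine independent estimates $\bS_1,\ldots,\bS_N$ of a complex covariance matrix $\bSigma$ when error is measured on the manifold of positive definite matrices. The two standard choices are the sample mean $\Sbar$ and the sample Fr\'echet mean $\Phat$, which is defined through the Riemannian distance itself.

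For Wishart matrices, Zhuang and Walden \cite{ZW17a} found $\Sbar$ preferable under ordinary convex losses. In \cite{ZW17b} they turned to the intrinsic criteria of \cite{OC95,Smith05}. They computed the intrinsic bias of both means and proved that $\Sbar$ has the smaller one for $N\geq2$. For the Riemannian risk they reached the same conclusion as $N\to\infty$, and observed it numerically for finite $N$ when $p=1$. The finite-sample risk comparison for matrices was left open.

The choice of loss matters in such comparisons. Lodhia, Levin and Levina \cite{LLL} show that in high dimensions the harmonic mean can have smaller operator norm error than $\Sbar$, and they note that the Fr\'echet mean is beyond the reach of their free probability methods. A general theory of equivariant estimation under squared distance loss is given in \cite{MH}. A comparison that holds for every increasing function of a distance is called universal, or stochastic, domination \cite{Hwang85}. It does not follow from Rao--Blackwell arguments, since the losses involved need not be convex in any sense.

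Our main result, Theorem~\ref{thm:main}, is that $\Sbar$ stochastically dominates $\Phat$ for every dimension, number of degrees of freedom and sample size. The domination holds jointly for the Riemannian distance and all its Finsler analogues, and $\Phat$ may be replaced by any equivariant estimator whose determinant is at most that of $\Sbar$. Theorem~\ref{thm:risk} then shows that the gap in Riemannian risk exceeds the gap in intrinsic bias found in \cite{ZW17b}, and determines its order uniformly in all parameters. Theorem~\ref{thm:close} compares the two means on the same sample.

\section{Preliminaries}
\subsection{Complex Wishart matrices}
Throughout, $p\geq1$, $K\geq p$, $N\geq2$ and $n=NK$. The matrices $K\bS_1,\ldots,K\bS_N$ are independent ${\cal W}_p^C(K,\bSigma)$, and $\Sbar=N^{-1}\sum_j\bS_j$. We write $|\cdot|$ for the determinant of a matrix, $\lambda(\cdot)$ for its vector of decreasingly ordered eigenvalues, and $\one=(1,\ldots,1)$.

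We use the following standard facts (see \cite{Goodman63}). If $n\bY\sim{\cal W}_p^C(n,\bA^{-1})$, then $\bY$ has density
\begin{equation}\label{eq:dens}
c_{n,p}\,|\bA|^n|\bY|^{n-p}\exp\{-n\,\tr(\bA\bY)\}.
\end{equation}
The symbol $\bX$ always denotes a matrix with $n\bX\sim{\cal W}_p^C(n,\bI)$. The variables $nX_{ii}$ are independent ${\rm Gamma}(n)$, each $n/(\bX^{-1})_{ii}$ is ${\rm Gamma}(n-p+1)$, and $|n\bX|$ is a product of independent ${\rm Gamma}(n-j)$ variables, $0\leq j<p$.

With $\psi$ the digamma function, put
\[
a_0(z)=\frac1p\sum_{j=0}^{p-1}\psi(z-j)-\log z,\qquad z\geq p.
\]
Unitary invariance gives $E\{\log\bX\}=a_0(n)\bI$, as in \cite{Smith05,ZW17b}. From $\psi'(y)\geq1/y+1/(2y^2)$ we get $\psi'(z-j)\geq1/z+(j+\frac12)/z^2$. Since $a_0(\infty)=0$, it follows that
\begin{equation}\label{eq:a0}
a_0'(z)\geq \frac{p}{2z^2},\qquad a_0(z)\leq-\frac p{2z}.
\end{equation}
From $\psi(y+1)\geq\log y$ and $n\geq2p$ we also have
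\begin{equation}\label{eq:kappa}
E\{\log[(\bX^{-1})_{ii}]\}=\log n-\psi(n-p+1)\leq\frac{p}{n-p}\leq\frac{2p}n .
\end{equation}

\subsection{Invariant distances}
A symmetric gauge $\Phi$ is a norm on $\mathbb R^p$ that is invariant under permutations and sign changes of the coordinates. It defines a distance between positive definite matrices,
\[
d_\Phi(\bP,\bQ)=\Phi(\log\lambda(\bQ^{-1}\bP)),
\]
which is invariant under the congruences $\bP\mapsto\bL\bP\bL^H$, $\bL\in GL(p)$ \cite[Ch.~6]{Bhatia07}. The Euclidean norm $\|\cdot\|$ gives the Riemannian distance $d_g$, and the maximum norm gives the Thompson distance. We need two inequalities:
\begin{equation}\label{eq:emi}
d_g(\bP,\bQ)\geq\|\log\bP-\log\bQ\|_{\rm Fr},\qquad (\log\bP)_{ii}\leq\log P_{ii}.
\end{equation}
The first is the exponential metric increasing property \cite[Thm.~6.1.4]{Bhatia07}. The second is Jensen's inequality applied to the spectral decomposition.

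\subsection{Fr\'echet mean}
The sample Fr\'echet mean $\Phat$ is the unique minimizer of $\sum_jd_g^2(\cdot,\bS_j)$. It satisfies $\sum_j\log(\Phat^{-1/2}\bS_j\Phat^{-1/2})={\bf0}$ \cite[Sec.~6.3]{Bhatia07}. Taking the trace of this equation, and applying $\bI-\bQ^{-1}\leq\log\bQ\leq\bQ-\bI$ to its terms, gives the known relations
\begin{equation}\label{eq:agh}
|\Phat|=\prod_j|\bS_j|^{1/N},\qquad
\Big(\frac1N\sum_j\bS_j^{-1}\Big)^{-1}\leq\Phat\leq\Sbar ,
\end{equation}
where $\leq$ is the positive semidefinite order. By strict concavity of $\log|\cdot|$, we have $|\Phat|<|\Sbar|$ almost surely. Also, for every positive definite $\bQ$,
\begin{equation}\label{eq:jensen}
d_g^2(\Phat,\bQ)\leq\frac1N\sum_jd_g^2(\bS_j,\bQ).
\end{equation}
To see this, move $\Phat$ to $\bI$ by a congruence, so that $\sum_j\log\bS_j={\bf0}$, and use \eqref{eq:emi}.

\subsection{Stochastic order and the FKG inequality}
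For random vectors in $\mathbb R^p$, $Y\lest Y'$ means that $E\{g(Y)\}\leq E\{g(Y')\}$ for all bounded Borel $g$ that are nondecreasing in each coordinate. This holds if and only if $Y$ and $Y'$ can be coupled so that $Y\leq Y'$ coordinatewise, and the relation is preserved by weak limits \cite{KKO77}. By Gaussian smoothing, it is therefore enough to test smooth bounded nondecreasing $g$ with bounded gradient.

Let $\mathcal L\subset\mathbb Z^p$ be finite and closed under coordinatewise maximum $\vee$ and minimum $\wedge$. Suppose that $Q(w\vee w')+Q(w\wedge w')\geq Q(w)+Q(w')$ on $\mathcal L$. The FKG inequality \cite{FKG71} states that, under the probability measure proportional to $e^{Q}$, any two nondecreasing functions have nonnegative covariance. The hypothesis holds when $Q$ is a quadratic form in which each product $w_kw_l$, $k\neq l$, has a nonnegative coefficient.

\section{Intrinsic Measures of Error}
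\begin{definition}\cite{OC95,ZW17b}
The intrinsic bias and the Riemannian risk of a positive definite estimator $\bT$ of $\bSigma$ are
\[
\ibias(\bT)=\|E\{\log(\bSigma^{-1/2}\bT\bSigma^{-1/2})\}\|_{\rm Fr}^2,\qquad
\Rr(\bT)=E\{d_g^2(\bT,\bSigma)\}.
\]
\end{definition}

The main result of \cite{ZW17b} is that $\ibias(\Phat)=pa_0^2(K)>pa_0^2(n)=\ibias(\Sbar)$. We shall compare the whole distribution of a finer quantity.

\begin{definition}
For $x\in\mathbb R^p$ let $m_k(x)$ be the sum of the $k$ largest of $|x_1|,\ldots,|x_p|$, and let $m=(m_1,\ldots,m_p)$. The \emph{error vector} of $\bT$ is $x(\bT)=\log\lambda(\bSigma^{-1}\bT)$, and its \emph{error profile} is $m(\bT)=m(x(\bT))$.
\end{definition}

\begin{remark}\label{rem:fan}
The inequality $m(x)\leq m(y)$ is weak majorization of absolute values. It implies $\Phi(x)\leq\Phi(y)$ for every symmetric gauge, and $\sum_i\phi(x_i)\leq\sum_i\phi(y_i)$ for every even convex $\phi$ \cite[Chs.~II, IV]{Bhatia97}. So $m(\bT)\lest m(\bT')$ provides a single coupling under which all these losses, and all nondecreasing functions of them, are ordered. The choice $\phi(x)=\cosh x-1$ gives the symmetrized Kullback--Leibler divergence.\hfill$\square$
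\end{remark}

\begin{definition}
A positive definite estimator $\bT=\bT(\bS_1,\ldots,\bS_N)$ is \emph{equivariant} if replacing each $\bS_j$ by $\bL\bS_j\bL^H$ replaces $\bT$ by $\bL\bT\bL^H$, for all $\bL\in GL(p)$. Its \emph{offset} is the vector $h=\log\lambda(\bT^{-1}\Sbar)$. We write $\bar h=p^{-1}\sum_ih_i$.
\end{definition}

The Fr\'echet mean is equivariant. By \eqref{eq:agh} its offset has $h_i\geq0$ for all $i$, and $\bar h>0$ almost surely. For any $h\in\mathbb R^p$ we set
\[
\bA=\diag(e^{h_1},\ldots,e^{h_p}),\qquad \bX_h=\bA^{-1/2}\bX\bA^{-1/2},
\]
so that $\bX_h$ has density \eqref{eq:dens}. The next lemma restates the classical independence of a Wishart sum and the associated matrix beta variables \cite{OR64}.

\begin{lemma}\label{lem:red}
If $\bT$ is equivariant with offset $h$, then $(h,x(\Sbar),x(\bT))$ has the same law as $(h,\log\lambda(\bX),\log\lambda(\bX_h))$, where $\bX$ is independent of $h$. This law does not depend on $\bSigma$.
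\end{lemma}
\begin{IEEEproof}
Congruence by $\bSigma^{-1/2}$ reduces the claim to $\bSigma=\bI$. Let $\bB_j=\Sbar^{-1/2}\bS_j\Sbar^{-1/2}$, so that $\sum_j\bB_j=N\bI$. The change of variables to $(\Sbar,\bB_1,\ldots,\bB_{N-1})$ has Jacobian proportional to $|\Sbar|^{p(N-1)}$. The new density is proportional to $|\Sbar|^{n-p}e^{-n\,\tr\Sbar}\prod_{j=1}^N|\bB_j|^{K-p}$, on a product domain. Hence $\Sbar$ is independent of $(\bB_j)$.

By equivariance, $\bT=\Sbar^{1/2}\bU\Sbar^{1/2}$ with $\bU=\bT(\bB_1,\ldots,\bB_N)$. Write $\bU=\bV\bA^{-1}\bV^H$, with $\bV$ unitary and a measurable function of $\bU$, and put $\bX=\bV^H\Sbar\bV$. Then $\bX$ has the law of $\Sbar$ and is independent of $\bU$. Finally $\bT$ is similar to $\bU\Sbar$, and so to $\bX_h$.
\end{IEEEproof}

In all the proofs below we take $\bSigma=\bI$.

\section{Intrinsic Error Distribution of the Estimators}
\subsection{Stochastic Dominance of the Sample Mean}
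\begin{theorem}\label{thm:main}
Let $p\geq1$, $K\geq p$ and $N\geq2$. Let $\bT$ be the sample Fr\'echet mean, or any equivariant estimator with $|\bT|\leq|\Sbar|$ almost surely. Then, for every $\bSigma$,
\begin{equation}\label{eq:main}
m(\Sbar)\lest m(\bT).
\end{equation}
If $\Pr(|\bT|<|\Sbar|)>0$, as is the case for $\bT=\Phat$, then for every symmetric gauge $\Phi$ and every $\rho>0$,
\begin{equation}\label{eq:strict}
\Pr\{d_\Phi(\Sbar,\bSigma)\leq\rho\}>\Pr\{d_\Phi(\bT,\bSigma)\leq\rho\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix a smooth bounded nondecreasing $g$ with bounded gradient. Put $\ell=g\circ m$ and, for deterministic $h\in\mathbb R^p$,
\[
F(h)=E\{\ell(\log\lambda(\bX_h))\}.
\]
We shall show that $F(h)\geq F(\bar h\one)$, and that $F(t\one)$ is nondecreasing for $t\geq0$.

\emph{Step 1: the gradient of $F$.}
Write $\bX_h=\bV\diag(e^{x_1},\ldots,e^{x_p})\bV^H$ with $\bV$ unitary. Almost surely the $|x_i|$ are distinct and nonzero. Near such a point $\ell$ is smooth, and
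\begin{equation}\label{eq:gamma}
\gamma_i:=\partial_i\ell(x)={\rm sgn}(x_i)\sum_{k\geq k(i)}(\partial_kg)(m(x)),
\end{equation}
where $k(i)$ is the rank of $|x_i|$ in decreasing order. As $\partial_kg\geq0$,
\begin{equation}\label{eq:order}
(\gamma_i-\gamma_j)(e^{x_i}-e^{x_j})\geq0\quad\mbox{for all }i,j.
\end{equation}
Let $\bG=\bV\diag(\gamma_1,\ldots,\gamma_p)\bV^H$. First-order perturbation of a simple eigenvalue gives $\partial x_j/\partial h_i=-|V_{ij}|^2$. The function $\ell$ is Lipschitz, and by the minimax principle $h\mapsto\log\lambda(\bX_h)$ is $1$-Lipschitz in the maximum norm. Dominated convergence therefore gives
\begin{equation}\label{eq:grad}
\partial_iF(h)=-E\{G_{ii}\}.
\end{equation}
These derivatives are continuous in $h$, because $\bG$ is a fixed bounded function of $\bX_h$ and the density \eqref{eq:dens} depends continuously on $h$ in $L^1$.

\emph{Step 2: $F(h)\geq F(\bar h\one)$.}
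Let $\bar a=\tr(\bA)/p$. We first prove that
\begin{equation}\label{eq:key}
E\{\tr((\bA-\bar a\bI)\bG)\}\leq0.
\end{equation}
Condition on $x$, and regard $u=\tr(\bA\bG)$ and $v=\tr(\bA\bX_h)$ as functions of $\bV$. By \eqref{eq:dens}, $\bV$ may be taken to have density proportional to $e^{-nv}$ with respect to Haar measure $d\bV$.

Let $(\bE_\alpha)$ be an orthonormal basis of the Hermitian matrices. Then $\sum_\alpha\bE_\alpha\bQ\bE_\alpha=\tr(\bQ)\bI$ for all $\bQ$. Let $\partial_\alpha$ denote the derivative along $\bV\mapsto e^{{\rm i}t\bE_\alpha}\bV$ at $t=0$. With $[\cdot,\cdot]$ the commutator,
\[
\sum_\alpha\partial_\alpha^2u=-\sum_\alpha\tr(\bA[\bE_\alpha,[\bE_\alpha,\bG]])=-2p\,\tr((\bA-\bar a\bI)\bG).
\]
Also $\partial_\alpha u=\tr(\bE_\alpha\,{\rm i}[\bG,\bA])$ and $\partial_\alpha v=\tr(\bE_\alpha\,{\rm i}[\bX_h,\bA])$. By Parseval's identity and \eqref{eq:order},
\[
\sum_\alpha\partial_\alpha u\,\partial_\alpha v=\sum_{i,j}(\gamma_i-\gamma_j)(e^{x_i}-e^{x_j})\,|(\bV^H\bA\bV)_{ij}|^2\geq0.
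\]
Haar measure is invariant under each of these flows, so we may integrate by parts:
\[
2p\int\tr((\bA-\bar a\bI)\bG)\,e^{-nv}d\bV
=-\sum_\alpha\int(\partial_\alpha^2u)\,e^{-nv}d\bV
=-n\sum_\alpha\int\partial_\alpha u\,\partial_\alpha v\,e^{-nv}d\bV\leq0.
\]
This proves \eqref{eq:key}, for every $h$.

Now define a path $h(t)$, $t\geq0$, by $e^{-h_i(t)}=c(t)(e^{-h_i}+t)$, where $c(t)>0$ is chosen to keep $\sum_ih_i(t)=p\bar h$. Then $h(0)=h$ and $h(t)\to\bar h\one$ as $t\to\infty$. We have $h_i'=-c'/c-c\,e^{h_i(t)}$, and these derivatives sum to zero. Hence $h_i'=-c\,(A_{ii}-\bar a)$, with $\bA$ evaluated at $h(t)$. By \eqref{eq:grad} and \eqref{eq:key},
\[
\frac{d}{dt}F(h(t))=c(t)\,E\{\tr((\bA-\bar a\bI)\bG)\}\leq0,
\]
which completes this step.

\emph{Step 3: $F(t\one)$ is nondecreasing for $t\geq0$.}
By \eqref{eq:dens} and the squared Vandermonde Jacobian, the unordered log-eigenvalues of $\bX_{t\one}$ have density
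\begin{equation}\label{eq:logdens}
c'_{n,p}\,e^{npt}\prod_{i<j}\sinh^2\Big(\frac{x_i-x_j}2\Big)\prod_i\exp\{nx_i-ne^{t+x_i}\}.
\end{equation}
Label them $x_i=s_ir_i$, with $r_1>\cdots>r_p>0$ and $s_i=\pm1$, and let $w_k=s_1+\cdots+s_k$. By \eqref{eq:gamma} and \eqref{eq:grad},
\[
\frac d{dt}F(t\one)=-\sum_{k=1}^pE\{(\partial_kg)(m(x))\,w_k\}.
\]
Since $m(x)$ depends only on $r$, it suffices to prove
\begin{equation}\label{eq:walk}
E\{w_k\mid r\}\leq0,\qquad k=1,\ldots,p.
\end{equation}

For $y>z\geq0$ put
\[
J(y,z)=\log\frac{\sinh((y+z)/2)}{\sinh((y-z)/2)},
\]
and let $J_{ij}=J(r_i,r_j)$ for $i<j$. We set $r_{p+1}=0$, so that $J_{i,p+1}=0$. By \eqref{eq:logdens}, the law of the signs given $r$ is proportional to
\begin{equation}\label{eq:ising}
\exp\Big\{-\sum_{i<j\leq p}J_{ij}s_is_j\Big\}\exp\Big\{-\sum_ib_is_i\Big\},\qquad b_i=n(e^t\sinh r_i-r_i).
\end{equation}
Because $t\geq0$, we have $b_1>\cdots>b_p>b_{p+1}:=0$.

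The signs repel one another, so we apply the FKG inequality to their partial sums. The vector $w$ ranges over the set $\mathcal L$ of paths with $w_0=0$ and steps $\pm1$. All such paths have $w_k\equiv k\pmod2$, so $\mathcal L$ is closed under $\vee$ and $\wedge$. Let $\mu$ be the probability measure on $\mathcal L$ proportional to the first factor in \eqref{eq:ising}. As $s_i^2=1$, for any constant $C$ we have $\mu\propto e^Q$, where
\[
Q(w)=-\sum_{i<j\leq p}J_{ij}(w_i-w_{i-1})(w_j-w_{j-1})-C\sum_{i=1}^p(w_i-w_{i-1})^2 .
\]
The second sum contributes $2C$ to the coefficient of each $w_kw_{k+1}$, so these coefficients are positive for large $C$. For $l\geq k+2$, the coefficient of $w_kw_l$ is
\[
-(J_{kl}-J_{k+1,l}-J_{k,l+1}+J_{k+1,l+1})
=-\int_{r_{k+1}}^{r_k}\int_{r_{l+1}}^{r_l}\frac{\partial^2J}{\partial y\,\partial z}\,dz\,dy.
\]
This too is positive, since
\[
-\frac{\partial^2J}{\partial y\,\partial z}=\frac1{4\sinh^2((y+z)/2)}+\frac1{4\sinh^2((y-z)/2)}.
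\]
Thus the FKG inequality applies to $\mu$.

By summation by parts, the second factor in \eqref{eq:ising} equals $\omega(w)=\exp\{-\sum_k(b_k-b_{k+1})w_k\}$, which is nonincreasing in $w$. The measure $\mu$ is invariant under $w\mapsto-w$. Therefore $E_\mu\{w_k\omega\}\leq E_\mu\{w_k\}E_\mu\{\omega\}=0$, which is \eqref{eq:walk}.

\emph{Step 4: conclusion.}
Let $h$ now be the offset of $\bT$. The determinant hypothesis says that $\bar h\geq0$. By Lemma~\ref{lem:red} and Steps 2 and 3,
\[
E\{g(m(\bT))\}=E\{F(h)\}\geq E\{F(\bar h\one)\}\geq F(0)=E\{g(m(\Sbar))\}.
\]
As $g$ was arbitrary, \eqref{eq:main} follows.

For \eqref{eq:strict}, let $f(t)=\Pr\{d_\Phi(\bX_{t\one},\bI)\leq\rho\}$. Steps 2 and 3 each give a stochastic ordering of error profiles. By Remark~\ref{rem:fan}, they imply that $\Pr\{d_\Phi(\bT,\bI)\leq\rho\}\leq E\{f(\bar h)\}$ and that $f$ is nonincreasing on $[0,\infty)$. Now $f(t)$ is the integral of \eqref{eq:logdens} over the compact set $\{\Phi\leq\rho\}$. So $f$ is real analytic and positive, and it tends to $0$ as $t\to\infty$. It is then not constant on any interval, so it is strictly decreasing on $[0,\infty)$. Hence $E\{f(\bar h)\}<f(0)$ whenever $\Pr(\bar h>0)>0$.
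\end{IEEEproof}

\begin{remark}
The hypothesis cannot be relaxed to $|\bT|\leq(1+\epsilon)|\Sbar|$. Indeed
\begin{equation}\label{eq:scale}
\Rr(e^t\Sbar)=\Rr(\Sbar)+p(a_0(n)+t)^2-pa_0^2(n),
\end{equation}
which is less than $\Rr(\Sbar)$ for small $t>0$.

Nor can the partial sums $m_k$ be replaced in general by the individual ordered absolute errors. For $p=2$, the intensity of the log-eigenvalues of $\bX$ at $y$ is proportional to
\[
e^{(n-1)y-ne^y}\left[(e^y-1+1/n)^2+(n-1)/n^2\right],
\]
whose logarithmic derivative at $0$ equals $1$. So for small $t>0$, and then small enough $\epsilon$, the event $\min_i|x_i|\leq\epsilon$ is more likely for $e^{-t}\Sbar$ than for $\Sbar$.\hfill$\square$
\end{remark}

\subsection{Further Cases}
\subsubsection{Other means}
The harmonic mean, the Ando--Li--Mathias geometric mean \cite{ALM04} and the matrix power means of order in $[-1,1]$ \cite{LP12} are equivariant and bounded above by $\Sbar$. So \eqref{eq:main} holds for each of them. Step 2 does not use the determinant hypothesis, and shows that \emph{every} equivariant $\bT$ satisfies $m(\tau\Sbar)\lest m(\bT)$ with $\tau=(|\bT|/|\Sbar|)^{1/p}$.

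\subsubsection{Real matrices}
Theorem~\ref{thm:main} also holds for real Wishart matrices, for which the independence in Lemma~\ref{lem:red} is in \cite{OR64}. In Step 2, replace the ${\rm i}\bE_\alpha$ by an orthonormal basis of the real skew-symmetric matrices. The constants $2p$ and $n$ become $p$ and $n/2$. In Step 3, the density is proportional to the square root of \eqref{eq:logdens}, which halves $J_{ij}$ and $b_i$. None of this affects any sign.

\section{Intrinsic Risk of the Estimators}
Theorem~\ref{thm:main} already orders the Riemannian risks. To find the size of the gap we bound the difference of the squared errors,
\[
D=d_g^2(\bX_h,\bI)-d_g^2(\bX,\bI).
\]

\begin{lemma}\label{lem:D}
For every $h\in\mathbb R^p$,
\begin{equation}\label{eq:Dlow}
D\geq\|h\|^2-2\sum_ih_i(\log\bX)_{ii}.
\end{equation}
If $h_i\geq0$ for all $i$, then also
\begin{equation}\label{eq:Dup}
D\leq\|h\|^2+2\sum_ih_i\log[(\bX^{-1})_{ii}].
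\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:emi}, $d_g(\bX_h,\bI)=d_g(\bX,\bA)\geq\|\log\bX-\diag(h)\|_{\rm Fr}$. Squaring gives \eqref{eq:Dlow}. If all $h_i\geq0$, the second part of \eqref{eq:emi} gives
\[
\frac d{dt}\tr(\log^2\bX_{th})=2\sum_ih_i(\log\bX_{th}^{-1})_{ii}\leq2\sum_ih_i\big(th_i+\log[(\bX^{-1})_{ii}]\big).
\]
Integrating over $0\leq t\leq1$ gives \eqref{eq:Dup}.
\end{IEEEproof}

\begin{theorem}\label{thm:risk}
For all $p\geq1$, $K\geq p$ and $N\geq2$,
\begin{equation}\label{eq:gap}
\Big(1-\frac1{N^2}\Big)\frac{p^3}{4K^2}\leq\ibias(\Phat)-\ibias(\Sbar)<\Rr(\Phat)-\Rr(\Sbar)\leq C\,\frac{p^3}{K^2},
\end{equation}
where $C=26$ if $K\geq3p$, and $C=261$ otherwise.
\end{theorem}
\begin{IEEEproof}
\emph{Lower bounds.}
By \eqref{eq:a0}, $-(a_0^2)'(z)\geq p^2/(2z^3)$. Integrating from $K$ to $n$ gives the first inequality.

Let $\bT$ be equivariant with finite risk; $\Phat$ is such an estimator by \eqref{eq:jensen}. Put $\delta=E\{\bar h\}$. By unitary invariance $E\{\log\bT\}$ is a multiple of $\bI$, and taking traces gives $\ibias(\bT)=p(a_0(n)-\delta)^2$. By Lemma~\ref{lem:red} and \eqref{eq:Dlow},
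\begin{equation}\label{eq:var}
\Rr(\bT)-\Rr(\Sbar)\geq E\|h\|^2-2p\,\delta\,a_0(n)
=\ibias(\bT)-\ibias(\Sbar)+E\|h-\delta\one\|^2.
\end{equation}
The last term vanishes only if $\bT=e^{-\delta}\Sbar$ almost surely. This is not so for $\Phat$, because $|\Phat|/|\Sbar|$ is a nonconstant continuous function of the sample. The second inequality follows.

\emph{Upper bound for $K\geq3p$.}
Take $\bT=\Phat$, with $\bU$ and $\bB_j$ as in the proof of Lemma~\ref{lem:red}. By \eqref{eq:agh} and $\sum_j\bB_j=N\bI$,
\[
{\bf0}\leq\log\bU^{-1}\leq\bU^{-1}-\bI\leq\frac1N\sum_j(\bB_j+\bB_j^{-1}-2\bI).
\]
The squared Frobenius norm is convex, and is monotone on positive semidefinite matrices. So $E\|h\|^2\leq E\{\tr\,\phi(\bB_1)\}$, where $\phi(z)=(z+1/z-2)^2$.

The function $\phi$ is convex on $(0,\infty)$, so $\tr\,\phi(\cdot)$ is convex. The matrix $\bS_1$ has the same eigenvalues as $\bB_1^{1/2}\Sbar\bB_1^{1/2}$, whose mean given $\bB_1$ is $\bB_1$. Jensen's inequality gives $E\{\tr\,\phi(\bB_1)\}\leq E\{\tr\,\phi(\bS_1)\}$.

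Put $y=p/K\leq1/3$, and note that $K-p\geq2$. The complex Wishart moments \cite{MK00} are $E\{\bS_1\}=\bI$ and
\[
E\{\bS_1^2\}=(1+y)\bI,\qquad E\{\bS_1^{-1}\}=\frac{\bI}{1-y},\qquad E\{\bS_1^{-2}\}=\frac{K^3\,\bI}{(K-p)^3-(K-p)}.
\]
Since $(K-p)^2-1\geq K^2/3$, we obtain
\begin{equation}\label{eq:h2}
E\|h\|^2\leq p\,\frac{2y^2-y^4+[(K-p)^2-1]^{-1}}{(1-y)^3}\leq17\,\frac{p^3}{K^2}.
\end{equation}
Take expectations in \eqref{eq:Dup}, using \eqref{eq:kappa}, $2p/n\leq p/K$ and $\sum_ih_i\leq\sqrt p\,\|h\|$. The result is $E\{D\}\leq(17+2\sqrt{17})p^3/K^2\leq26p^3/K^2$.

\emph{Upper bound for $K<3p$.}
By \eqref{eq:jensen} the gap is at most $\Rr(\bS_1)$. The eigenvalues $\lambda_i$ of $\bS_1$ have joint density $q\propto\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{K-p}e^{-K\lambda_i}$. For $t>0$ let $R=\sum_i(\lambda_i+t)^{-1}$. The standard loop equation $\sum_i\int\partial_i[q\,\lambda_i/(\lambda_i+t)]\,d\lambda=0$ reads
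\[
E\{tR^2+(K-p)R\}=K\,E\Big\{\sum_i\frac{\lambda_i}{\lambda_i+t}\Big\}\leq Kp .
\]
So the expected number of eigenvalues below $t$ is at most $2tE\{R\}\leq2\sqrt{Kpt}$. Using $\log^2\lambda\leq\lambda$ for $\lambda\geq1$, we find
\[
\Rr(\bS_1)\leq p+\int_0^\infty4z\sqrt{Kp}\,e^{-z/2}dz=p+16\sqrt{Kp}\leq29p\leq261\,\frac{p^3}{K^2}.
\]
\end{IEEEproof}

\begin{remark}
Correcting the bias does not rescue the Fr\'echet mean. By \eqref{eq:scale}, the intrinsically unbiased estimator $\tilde\bS=e^{-a_0(n)}\Sbar$ has risk $\Rr(\Sbar)-\ibias(\Sbar)$. So \eqref{eq:var} gives
\[
\Rr(c\Phat)>\Rr(\tilde\bS)+\ibias(c\Phat)\quad\mbox{for every }c>0.
\]
Inequality \eqref{eq:var} is a quantitative form, for this model, of the intrinsic Rao--Blackwell principle of \cite{OC95}.\hfill$\square$
\end{remark}

\section{Comparison on the Same Sample}
Theorem~\ref{thm:main} compares two marginal distributions. We now ask which mean is closer to $\bSigma$ when both are computed from the same data, which is Pitman's closeness criterion. Let
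\[
\pi=\Pr\{d_g(\Phat,\bSigma)\leq d_g(\Sbar,\bSigma)\}.
\]
As in the scalar theory of \cite{GS89}, the proof conditions on an ancillary statistic, here the offset.

\begin{theorem}\label{thm:close}
For all $p\geq1$, $K\geq p$ and $N\geq2$,
\begin{equation}\label{eq:pitman}
\pi\leq\frac12\exp\Big\{-\frac{(N-1)^2p^3}{36NK}\Big\}.
\end{equation}
Along any sequence of such parameters, $\pi\to0$ if $Np^3/K\to\infty$, and $\pi\to1/2$ if and only if $Np^3/K\to0$.
\end{theorem}
\begin{IEEEproof}
Let $h$ be the offset of $\Phat$, so that $\pi=\Pr(D\leq0)$ by Lemma~\ref{lem:red}. The ratio of the density of $\log X_{ii}$ to the ${\cal N}(0,1/n)$ density is proportional to $\exp\{-n(e^y-y-y^2/2)\}$, which decreases in $y$. So $\log X_{ii}$ is stochastically smaller than ${\cal N}(0,1/n)$. Quantile transformation of the $X_{ii}$ then gives independent standard normal variables $Z_i$, independent of $h$, with $\log X_{ii}\leq Z_i/\sqrt n$. The variable $Z=\sum_ih_iZ_i/\|h\|$ is standard normal and independent of $h$.

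As all $h_i\geq0$, \eqref{eq:emi} and \eqref{eq:Dlow} give $D\geq\|h\|^2-2\|h\|Z/\sqrt n$. Let $L=\sum_ih_i=\log(|\Sbar|/|\Phat|)$. For $\theta\geq0$ we have $\|h\|^2/8\geq L^2/(8p)\geq\theta L-2p\theta^2$. Therefore
\begin{equation}\label{eq:chernoff}
\pi\leq\Pr\{Z\geq\sqrt n\|h\|/2\}\leq\tfrac12E\{e^{-n\|h\|^2/8}\}\leq\tfrac12e^{2np\theta^2}M(\theta),\qquad M(\theta)=E\{e^{-n\theta L}\}.
\end{equation}
Since $L$ is independent of $|\Sbar|$, \eqref{eq:agh} gives $M(\theta)=(E|\bS_1|^{K\theta})^N/E|\Sbar|^{n\theta}$. By the gamma product formula for Wishart determinants and \eqref{eq:a0},
\[
\frac{d}{d\theta}\log M(\theta)=-np\,[a_0(n(1+\theta))-a_0(K(1+\theta))]\leq-\frac{\nu}{1+\theta},\qquad\nu=\frac{(N-1)p^2}2 .
\]
Hence $\log M(\theta)\leq-\nu\theta+\nu\theta^2/2$. As $\nu\leq np/2$, \eqref{eq:chernoff} yields $\log(2\pi)\leq-\nu\theta+9np\theta^2/4$. Choosing $\theta=2\nu/(9np)$ proves \eqref{eq:pitman}.

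Put $\xi=Np^3/K$. By \eqref{eq:pitman}, $\pi\leq\frac12e^{-\xi/144}$, so it remains only to show that $\xi\to0$ implies $\liminf\pi\geq1/2$. In this regime $K\geq3p$ eventually. Let $\zeta_i=\log[(\bX^{-1})_{ii}]+Z_i/\sqrt n$. Then $\zeta_i\geq0$ because $X_{ii}(\bX^{-1})_{ii}\geq1$, and $E\{\zeta_i\}\leq2p/n$ by \eqref{eq:kappa}. Inequality \eqref{eq:Dup} becomes
\[
D\leq\frac{2\|h\|}{\sqrt n}(\eta-Z),\qquad
\eta=\sqrt n\Big(\frac{\|h\|}2+\sum_i\frac{h_i\zeta_i}{\|h\|}\Big)\geq0 .
\]
The $\zeta_i$ are independent of $h$, so \eqref{eq:h2} gives $E\{\eta\}\leq(\sqrt{17}/2+2/N)\sqrt\xi\leq4\sqrt\xi$. For every $\epsilon>0$, Markov's inequality now gives $\pi\geq\Pr(Z\geq\epsilon)-4\sqrt\xi/\epsilon$. Let $\xi\to0$ and then $\epsilon\to0$.
\end{IEEEproof}

\section{Conclusions}
For Wishart samples, the advantage of the sample mean in intrinsic bias extends to the whole distribution of the intrinsic error. For all $p\geq1$, $K\geq p$ and $N\geq2$, the sample mean (i) stochastically dominates the Fr\'echet mean, jointly in all the distances $d_\Phi$; (ii) has Riemannian risk smaller by an amount of order $p^3/K^2$; and (iii) is the closer estimate with probability above $1/2$, by a margin governed by $Np^3/K$. Statement (i) extends to all equivariant estimators whose determinant is at most that of the sample mean. The numerical constants in (ii) and (iii) have not been optimized.

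\end{document}
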